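# A SHORT PROOF OF THE TRACKING BOUNDS FOR LMS-LIKE ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

The time-varying parameter in $y_n=\varphi_n^\tau\theta_n+v_n$ is tracked by an LMS-like algorithm with bounded nonnegative gains satisfying $\mu_n\|\varphi_n\|^2\le1$. The regressors obey a conditional richness condition whose random level has geometric drift. For $0<\beta<\alpha$ and an initial error with finite $\alpha$-th moment, Chen, Guo and Zhang (1991) bounded the asymptotic $\beta$-th moment of the error in terms of the $\alpha$-th moments of the noise and the parameter variation. We give a short self-contained proof, whose main probabilistic step is one use of the inequality between arithmetic and geometric means. The same estimate gives their bound on time averages for every $\beta\in(0,\alpha)$, without their further restriction on $\beta$.

## § 1. Introduction

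An algorithm that follows a moving parameter must forget its past errors. When the regressors are generated under feedback, this forgetting is a property of products of random matrices that are neither independent nor stationary. Guo (1990) treated such products for the Kalman filter by means of a conditional richness condition, and Zhang, Guo and Chen (1991) allowed the level of richness to be random. Chen, Guo and Zhang (1991), cited below as CGZ, proved the corresponding theorems for LMS-like algorithms. The purpose of this paper is to simplify their proof.

The model is

$$y_n=\varphi_n^\tau\theta_n+v_n,\qquad n\ge0, \tag{1.1}$$

with scalar output $y_n$, noise $v_n$, and $r$-dimensional regressor $\varphi_n$ and parameter $\theta_n$. Put $w_0=0$ and $w_n=\theta_n-\theta_{n-1}$ for $n\ge1$. For a fixed $\alpha>0$, the disturbances are measured by

$$\sigma_\alpha=\sup_{n\ge0}E(|v_n|^\alpha+\|w_n\|^\alpha),\qquad \varepsilon_\alpha=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N}(|v_n|^\alpha+\|w_n\|^\alpha), \tag{1.2}$$

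where $\varepsilon_\alpha$ may be random. The estimate is

$$\hat\theta_{n+1}=\hat\theta_n+\mu_n\varphi_n(y_n-\varphi_n^\tau\hat\theta_n),\qquad 0\le\mu_n\le\bar\mu,\quad \mu_n\|\varphi_n\|^2\le1, \tag{1.3}$$

with $\bar\mu$ a constant. The problem is to bound $\tilde\theta_n=\theta_n-\hat\theta_n$ in terms of $\sigma_\alpha$ or $\varepsilon_\alpha$.

Over a block of $h$ steps the homogeneous error equation contracts, in conditional mean square, by a factor $1-c/x_n$. The difficulty is that the process $x_n$ is unbounded and correlated with the error. CGZ overcome this by constructing an auxiliary process that dominates $x_n$ and using it as a weight. Their argument takes five lemmas, two of which are proved in another paper.

The shortest later route known to us is through Guo (1994), who treats a more general excitation condition. As we recall it, that route has three stages:

1. a block inequality;
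2. an exponential bound on the scalar products $E\prod(1-c/x_k)$;
3. a transfer of this bound to the actual contraction ratios, by an auxiliary martingale and the Schwarz inequality.

Related stability results use excitation on a sublevel set of a Lyapunov process (Moulines, Priouret and Roueff, 2005), or Markov regressors with a stronger drift condition (Priouret and Veretennikov, 1998; Durmus et al., 2021). The recent analysis of momentum LMS by Jin, Zheng and Guo (2026) assumes a constant level of richness.

We keep the first stage and replace the other two by one observation. The conditional growth factor of $x_n$ over a block is at most $a+K/x_n$ with $a<1$. In a suitable convex combination of this factor with $1-c/x_n$, *the terms in $1/x_n$ cancel exactly*. A small power of $x_n$ is therefore a weight under which the error contracts at a constant rate. No dominating process, sublevel set or scalar product estimate is needed. We also separate the disturbances from the matrix products by one pathwise inequality, from which both theorems follow by Hölder's inequality.

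Taking a geometric mean of a drift function and a contracting distance is a known device for Markov chains. It appears in Hairer, Mattingly and Scheutzow (2011) and Butkovsky (2014). The closest form, with state-dependent factors, is in Qin and Hobert (2019, Lemma 3.3). Our Lemma 1 is a pathwise version of Lemma 1 of CGZ and uses the same idea, and the martingale averaging that ends our Lemma 3 follows their Lemma 5. None of these results is assumed here.

## § 2. Main Results

Let $\|\cdot\|$ denote the Euclidean norm and its operator norm. Put $A_n=\mu_n\varphi_n\varphi_n^\tau$, so that $0\le A_n\le I$, and define

$$\Psi(i,i)=I,\qquad \Psi(n,i)=(I-A_n)\cdots(I-A_{i+1}),\quad n>i\ge0. \tag{2.1}$$

By (1.1) and (1.3), $\tilde\theta_{n+1}=(I-A_n)\tilde\theta_n+w_{n+1}-\mu_n\varphi_nv_n$. Hence

$$\tilde\theta_{n+1}=\sum_{i=0}^n\Psi(n,i)\xi_i,\qquad \xi_0=\tilde\theta_1,\quad \xi_i=w_{i+1}-\mu_i\varphi_iv_i\ \ (i\ge1). \tag{2.2}$$

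**Condition R (conditional richness).** The sequences $\mu_n$, $\varphi_n$ and a sequence $x_n\ge1$ are adapted to a filtration $\{\mathscr F_n\}$. For an integer $h\ge1$, constants $a\in(0,1)$ and $b>0$, and all $n\ge0$,

$$E\Big[\sum_{k=n+1}^{n+h}A_k\,\Big|\,\mathscr F_n\Big]\ge\frac1{x_n}I\quad\text{a.s.}, \tag{2.3}$$

$$E[x_{n+1}\mid\mathscr F_n]\le ax_n+b\quad\text{a.s.},\qquad Ex_0<\infty. \tag{2.4}$$

**Remark 1.** CGZ write $\alpha_n$ for $x_n$. In place of (2.4) they assume $x_{n+1}\le ax_n+\eta_{n+1}$, where $\eta_n\ge0$, $E[\eta_{n+1}^{1+\delta}\mid\mathscr F_n]\le M$ and $Ex_0^{1+\delta}<\infty$ for some $\delta>0$. By Jensen's inequality this implies (2.4) with $b=M^{1/(1+\delta)}$.

**Theorem 1.** Consider (1.1) and (1.3) under Condition R, and let $E\|\tilde\theta_0\|^\alpha<\infty$. For each $\beta\in(0,\alpha)$ there is a constant $C$, depending only on $\alpha,\beta,r,h,a,b,\bar\mu$ and $Ex_0$, such that

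$$\limsup_{n\to\infty}E\|\tilde\theta_n\|^\beta\le C\sigma_\alpha^{\beta/\alpha}. \tag{2.5}$$

If in addition $v_n\equiv0$ and $w_n\equiv0$, then $E\|\tilde\theta_n\|^\beta\to0$ and $\tilde\theta_n\to0$ a.s., both at an exponential rate.

**Theorem 2.** Consider (1.1) and (1.3) under Condition R. For each $\beta\in(0,\alpha)$ there is a constant $C'$, depending only on $\alpha,\beta,r,h,a,b$ and $\bar\mu$, such that

$$\limsup_{N\to\infty}\frac1N\sum_{n=0}^N\|\tilde\theta_n\|^\beta\le C'\varepsilon_\alpha^{\beta/\alpha}\quad\text{a.s.} \tag{2.6}$$

**Remark 2.** These statements contain Theorems 1 and 2 of CGZ. For Theorem 1 our contribution is the proof, and we claim no novelty for the weaker hypothesis (2.4). Theorem 2 drops the restriction $\delta>2\beta/(\alpha-\beta)$ of CGZ. Neither theorem requires $v_n$ or $\theta_n$ to be adapted to $\{\mathscr F_n\}$.

We now fix the constants used in the proofs. Iterating (2.4) gives

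$$E[x_{n+h}\mid\mathscr F_n]\le ax_n+K,\qquad Ex_n\le B, \tag{2.7}$$

with $K=hb$ and $B=Ex_0+b/(1-a)$. Set

$$s=\frac1{1+h^2K}\in(0,1),\qquad \rho=1-s(1-a)\in(a,1),\qquad \lambda=\rho^{-1/(2h)}>1. \tag{2.8}$$

The matrix products will be measured by

$$u(n,i)=\operatorname{tr}\big[\Psi^\tau(n,i)\Psi(n,i)\big],\qquad G_n=\sum_{i=0}^n\lambda^{n-i}u(n,i). \tag{2.9}$$

Both are $\mathscr F_n$-measurable. Since $\|I-A_k\|\le1$, the sequence $u(n,i)$ is nonincreasing in $n$, starting from $u(i,i)=r$. Also $G_n\ge1$ and

$$\|\Psi(n,i)\|^2\le\min\{1,\ G_n\lambda^{-(n-i)}\}. \tag{2.10}$$

**Lemma 1.** For every $n\ge0$ and on every sample path,

$$\Psi^\tau(n+h,n)\Psi(n+h,n)\le I-\frac1{h^2}\sum_{k=n+1}^{n+h}A_k. \tag{2.11}$$

**Lemma 2.** Under Condition R,

$$E[x_{n+h}^s\,u(n+h,i)\mid\mathscr F_n]\le\rho\,x_n^s\,u(n,i),\qquad n\ge i\ge0. \tag{2.12}$$

Consequently $Eu(n,i)\le rB\rho^{\lfloor(n-i)/h\rfloor}$ and $\sup_nEG_n\le rB/[\rho(1-\lambda^{-1})]$.

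**Lemma 3.** Under Condition R there is a constant $D$, depending only on $r,h,a,b$, such that

$$\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}G_n^{1/2}\le D\quad\text{a.s.} \tag{2.13}$$

All three lemmas are proved in § 4. Theorem 1 needs only the first two.

## § 3. Proof of Theorems

Fix $\beta\in(0,\alpha)$ and put

$$p=\frac12\min\Big\{1,\ \frac1\beta-\frac1\alpha\Big\},\qquad q=\lambda^{-p/2}\in(0,1),\qquad S_n=\sum_{i=0}^nq^{\alpha(n-i)}\|\xi_i\|^\alpha .$$

As $2p\le1$, (2.10) gives $\|\Psi(n,i)\|\le\|\Psi(n,i)\|^{2p}\le G_n^pq^{2(n-i)}$. Moreover $q^{n-i}\|\xi_i\|\le S_n^{1/\alpha}$ for each $i\le n$. Inserting both bounds in (2.2) gives $\|\tilde\theta_{n+1}\|\le(1-q)^{-1}G_n^pS_n^{1/\alpha}$. Since $G_n\ge1$ and $2p\beta\le1-\beta/\alpha$, we obtain the pathwise inequality

$$\|\tilde\theta_{n+1}\|^\beta\le(1-q)^{-\beta}\,\big(G_n^{1/2}\big)^{1-\beta/\alpha}\,S_n^{\beta/\alpha}. \tag{3.1}$$

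By (1.3), $\|\mu_i\varphi_i\|\le\sqrt{\bar\mu}$. With $c_0=(1+\sqrt{\bar\mu})^\alpha$ we therefore have

$$\|\xi_i\|^\alpha\le c_0(|v_i|^\alpha+\|w_{i+1}\|^\alpha),\qquad i\ge1. \tag{3.2}$$

**Proof of Theorem 1.** We may assume $\sigma_\alpha<\infty$. Then $E\|\xi_0\|^\alpha<\infty$, because $\|\xi_0\|\le\|\tilde\theta_0\|+\|w_1\|+\sqrt{\bar\mu}\,|v_0|$. Take expectations in (3.1), and use Hölder's inequality, $G_n^{1/2}\le G_n$ and (3.2):

$$E\|\tilde\theta_{n+1}\|^\beta\le(1-q)^{-\beta}(EG_n)^{1-\beta/\alpha}\Big(q^{\alpha n}E\|\xi_0\|^\alpha+\frac{2c_0\sigma_\alpha}{1-q^\alpha}\Big)^{\beta/\alpha}. \tag{3.3}$$

Lemma 2 bounds $EG_n$, and (2.5) follows.

If $v_n\equiv0$ and $w_n\equiv0$, then (3.3) gives $E\|\tilde\theta_{n+1}\|^\beta=O(q^{\beta n})$. The series $\sum_nq^{-\beta n/2}\|\tilde\theta_{n+1}\|^\beta$ then has finite expectation, so $\|\tilde\theta_{n+1}\|=o(q^{n/2})$ a.s. Q.E.D.

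**Proof of Theorem 2.** Average (3.1) over $0\le n<N$ and apply Hölder's inequality to the sum:

$$\frac1N\sum_{n<N}\|\tilde\theta_{n+1}\|^\beta\le(1-q)^{-\beta}\Big(\frac1N\sum_{n<N}G_n^{1/2}\Big)^{1-\beta/\alpha}\Big(\frac1N\sum_{n<N}S_n\Big)^{\beta/\alpha}. \tag{3.4}$$

Lemma 3 controls the first average on the right. For the second, $\sum_{n<N}S_n\le(1-q^\alpha)^{-1}\sum_{i<N}\|\xi_i\|^\alpha$, so by (3.2) its upper limit is at most $c_0\varepsilon_\alpha/(1-q^\alpha)$. This proves (2.6). Q.E.D.

## § 4. Proof of Lemmas

**Proof of Lemma 1.** Fix a vector $z$. Let $z_k=\Psi(k,n)z$, and put $d_k=\|A_k^{1/2}z_{k-1}\|$ for $n<k\le n+h$. From $z_k=z_{k-1}-A_kz_{k-1}$ and $A_k^2\le A_k$ we get

$$\|z_k-z_{k-1}\|\le d_k,\qquad d_k^2\le\|z_{k-1}\|^2-\|z_k\|^2. \tag{4.1}$$

The first inequality and $\|A_k^{1/2}\|\le1$ give $\|A_k^{1/2}z\|\le d_k+\|z_{k-1}-z\|\le\sum_{j=n+1}^{k}d_j$. By the Schwarz inequality and the second inequality in (4.1),

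$$z^\tau A_kz\le h\sum_{j=n+1}^{n+h}d_j^2\le h\big(\|z\|^2-\|z_{n+h}\|^2\big).$$

Summing over the $h$ values of $k$ gives (2.11). Q.E.D.

**Proof of Lemma 2.** On the $\mathscr F_n$-measurable event $\{u(n,i)=0\}$ both sides of (2.12) vanish. On its complement put

$$X=\frac{x_{n+h}}{x_n},\qquad Y=\frac{u(n+h,i)}{u(n,i)}\in[0,1].$$

Multiply (2.11) by $\Psi^\tau(n,i)$ on the left and $\Psi(n,i)$ on the right, and take traces and conditional expectations. By (2.3) this gives the first of the following bounds, and (2.7) gives the second:

$$E[Y\mid\mathscr F_n]\le1-\frac1{h^2x_n},\qquad E[X\mid\mathscr F_n]\le a+\frac K{x_n}.$$

Since $Y\le1$, the weighted inequality of the means gives $X^sY\le X^sY^{1-s}\le sX+(1-s)Y$. Our choice of $s$ makes $sK=(1-s)/h^2$, so

$$E[X^sY\mid\mathscr F_n]\le s\Big(a+\frac K{x_n}\Big)+(1-s)\Big(1-\frac1{h^2x_n}\Big)=sa+1-s=\rho. \tag{4.2}$$

This is (2.12).

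Now let $k=\lfloor(n-i)/h\rfloor$. By the monotonicity of $u$, the bounds $1\le x_j^s\le x_j$, and $k$ applications of (2.12),

$$Eu(n,i)\le E[x_{i+kh}^s\,u(i+kh,i)]\le\rho^k\,rEx_i^s\le rB\rho^k.$$

Since $\rho^k\le\rho^{-1}\lambda^{-2(n-i)}$, summing the geometric series in (2.9) gives the bound on $EG_n$. Q.E.D.

**Proof of Lemma 3.** We use the strong law for martingale differences: if such a sequence $\{e_k\}$ satisfies $\sup_kEe_k^2<\infty$, then $\sum_{k<N}e_k=o(N)$ a.s. (see Chow, 1965).

The $h$ terms of $G_{n+h}$ with $i>n$ add up to at most $c_1=rh\lambda^h$. Apply (2.12) to each of the other terms. With $\kappa=\lambda^h\rho=\sqrt\rho\in(a,1)$, and using $x_{n+h}^s\le x_{n+h}$ and (2.7), we obtain

$$E[x_{n+h}^sG_{n+h}\mid\mathscr F_n]\le\kappa x_n^sG_n+c_1(ax_n+K).$$

Let $L=c_1a/(\kappa-a)$, so that $(c_1+L)a=\kappa L$, and put $U_n=(x_n^sG_n+Lx_n)^{1/2}$. Adding $L$ times the first inequality of (2.7) gives

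$$E[U_{n+h}^2\mid\mathscr F_n]\le\kappa U_n^2+c_2,\qquad c_2=(c_1+L)K. \tag{4.3}$$

For $n<h$ we have $G_n\le c_1$ and so $EU_n^2\le(c_1+L)B$. Hence (4.3) implies $\sup_nEU_n^2<\infty$. By Jensen's inequality it also implies

$$U_{n+h}\le\sqrt\kappa\,U_n+\sqrt{c_2}+e_n,\qquad e_n=U_{n+h}-E[U_{n+h}\mid\mathscr F_n]. \tag{4.4}$$

Along each residue class modulo $h$, the $e_n$ are martingale differences with bounded second moments. Thus $\sum_{n<N}e_n=o(N)$ a.s., and summing (4.4) yields

$$(1-\sqrt\kappa)\sum_{n<N}U_n\le\sum_{n<h}U_n+N\sqrt{c_2}+o(N)\quad\text{a.s.}$$

Since $G_n^{1/2}\le U_n$, (2.13) holds with $D=\sqrt{c_2}/(1-\sqrt\kappa)$. Q.E.D.

## § 5. Conclusion

For the algorithm (1.3) under Condition R, exponential stability follows from the deterministic inequality (2.11) and the cancellation in (4.2). For every $0<\beta<\alpha$, the two tracking bounds then come from (3.1), by averaging over the sample space or over time. The argument uses $0\le A_n\le I$ and the drift inequality (2.4) in an essential way. It does not cover the more general excitation condition of Guo (1994), or gains for which $\mu_n\|\varphi_n\|^2$ is unbounded.
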